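# Learning topological states from constant-depth randomized measurements using tensor network snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topologically ordered ground states can agree on all local observables, which makes them a demanding target for tomography. We show that they can be learned from a randomized measurement of constant depth. Neighboring sites share a few Bell pairs, and each site is measured in a Haar-random basis. For every pair of pure states, we prove that this measurement is, up to a universal constant, at least as informative as the best global measurement made after a sparse random set of sites has been lost. For gapped frustration-free topological states, Abelian or not, this gives fidelity estimation with a number of samples independent of system size. It also shows that maximum likelihood estimation over a tensor network with $Q$ parameters reaches infidelity $\tilde O(Q/N)$ from $N$ samples. The latter guarantee extends to general gapped Hamiltonians with locally indistinguishable ground states, using $O(\log\log n)$ Bell pairs per bond on $n$ sites. In contrast, we construct real states in the surface code phase for which single-qubit product measurements require $2^{\Omega(\sqrt n)}$ samples.

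## I. Introduction

Quantum simulators can now prepare two-dimensional states with topological order [1, 2]. Distinct ground states of such a system share their local marginals, so methods that assemble a state from reduced density matrices [3] cannot tell them apart.

Teng *et al.* [4] proposed to measure each qubit in a random $X$ or $Z$ basis and fit a tensor network by *maximum likelihood estimation* (MLE). They proved that these measurements determine real pure states, and they obtained high fidelities numerically for up to 48 qubits. Their error bound is asymptotic, with a constant that depends on the target. This leaves open whether a shallow measurement, chosen without knowing the state, can learn topological states efficiently as the system grows. General-purpose guarantees use global unitaries [5] or random gates on blocks of order $\log n$ qubits [6, 7].

Here we show that single-qubit product measurements cannot do this, and that a constant-depth modification can. The modification adds a constant number of Bell pairs on each bond, so that every outcome is a random *projected entangled pair state* (PEPS). It needs no feedforward and no knowledge of the Hamiltonian or its string operators, beyond bounds on its range and gap. The analysis rests on an inequality, valid for all input states, that compares this measurement with site percolation.

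Section II defines the protocol and states the comparison. Section III gives the learning guarantees and lower bounds, and Sec. IV lists open problems. Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## II. Tomography with tensor network snapshots

*a. Dataset and measurements.* Consider a graph with a set $V$ of $n$ sites, each holding a finite-dimensional system, and let $D=2^m$. We prepare $m$ Bell pairs along every edge. At each site, we measure the data and the adjacent halves of these pairs in an independent Haar-random basis. For bounded $m$, degree and local dimension, this is a local circuit of constant depth.

The vector observed at site $v$ has one physical index and one $D$-dimensional index per incident edge. We multiply it by a random phase and by an independent length whose square has the law $\mathrm{Gamma}(q+1)$, where $q$ is the dimension measured at $v$. The local measurement then has effects $|T_v\rangle\langle T_v|$ relative to the standard complex Gaussian measure. We write $\mathbb E$ for the Gaussian average.

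Let $|T\rangle$ be the contraction of the tensors $T_v$, with a factor $D^{-1/2}$ per edge. Then $\mathbb E|T\rangle\langle T|=1$, and a state $\rho$ produces the *snapshot* $T$ with density $\langle T|\rho|T\rangle$. Averages over this distribution are written $\mathbb E_\rho$.

*b. Loss function and fidelity estimator.* Given $N$ snapshots of a target $|\phi\rangle$, MLE minimizes

$$
\mathcal L(\psi)=-\frac1N\sum_{j=1}^N\log|\langle T^{(j)}|\psi\rangle|^2
$$

over normalized model states. Its accuracy is governed by the Hellinger distance,

$$
d_H^2(\phi,\psi)=1-\mathbb E\,|\langle T|\phi\rangle|\,|\langle T|\psi\rangle| .
$$

We use the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, which equals $|\langle\phi|\psi\rangle|$ for pure states.

To estimate fidelities, fix a root site $r$. Let $M=\mathbb E_{T_r}|T\rangle\langle T|$ be the average over the root tensor alone, and set

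$$
\omega_\phi(T)=\frac{|\langle T|\phi\rangle|^2}{\langle\phi|M|\phi\rangle}-1 .
$$

This adapts the shadow overlap of Ref. [8]. The state $\phi$ enters only in post-processing.

*c. Comparison with loss.* Assume $D>65$ and put

$$
p=\frac{8}{\sqrt{D-1}} .
$$

Close each site independently with probability $p$. Let $C$ consist of $r$ and all sites reachable from it through open sites. Write $\mathbb E_C$ for the average over this process, $\phi_C$ for the reduced state on $C$, and $\Pi_C$ for the projector onto its support.

**Theorem 1 (Loss comparison).** *For every graph and all pure states $\phi,\psi$,*

$$
d_H^2(\phi,\psi)\ \ge\ \Big(1-\frac\pi4\Big)\,\mathbb E_C\big[1-F(\phi_C,\psi_C)\big]. \tag{1}
$$

*For every density matrix $\rho$, we have $\mathbb E_\rho\,\omega_\phi^2\le3$ and*

$$
\langle\phi|\rho|\phi\rangle\ \le\ \mathbb E_\rho\,\omega_\phi\ \le\ \mathbb E_C\operatorname{Tr}(\rho\,\Pi_C). \tag{2}
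$$

The quantity $1-F(\phi_C,\psi_C)$ is the squared Hellinger distance attained by the best measurement on $C$. The constant $1-\pi/4$ is what a global Haar-random measurement attains on orthogonal states.

To see why the theorem holds, discard the outcome at the root. Its Bell pairs then act as noise on its neighbors, whose outcomes can be discarded too, except with probability $p$. This spreads through all of $C$, so the outcomes away from the root reveal no more than the sites outside $C$ do. Since the state is pure, the information they miss survives in the conditional state of the root, where it is measured. Appendix B gives the proof.

## III. Results

From now on the graph is the $L\times L$ grid, so $n=L^2$. Distances are taken in the $\ell_\infty$ metric of the torus, which accommodates both open and periodic Hamiltonians. A set is *$R$-connected* if it is connected by steps of length at most $R$. It is *$\ell$-sparse* if each of its $R$-connected components has diameter at most $\ell$. The letter $K$ denotes universal constants.

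### A. Learning frustration-free topological states

Let $H=\sum_{i\in V}h_i$, where $0\le h_i\le1$ acts on a set of diameter at most $R\ge1$ containing $i$. Let $P\neq0$ project onto $\ker H$. We assume:

1. *Gap:* $H\ge\gamma(1-P)$ for some $0<\gamma\le1$.
2. *Local indistinguishability:* $POP\propto P$ for every $O$ supported on an $\ell$-sparse set.

The second condition is automatic for a unique ground state. For commuting terms it suffices to check it on single sets of diameter at most $\ell$, because $PO_AO_BP=PO_APO_BP$ when no term touches both $A$ and $B$ [9]. Surface codes, quantum doubles and string-net models therefore qualify with $\ell=\Omega(L)$ [10]. So do their images under arbitrary local circuits of constant depth.

**Theorem 2 (Stability at constant depth).** *Let $\theta=K\big(pR^4/\gamma+n2^{-\ell/(4R)}\big)$. For every ground state $\phi$ and every density matrix $\rho$, with $f=\langle\phi|\rho|\phi\rangle$,*

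$$
f\ \le\ \mathbb E_\rho\,\omega_\phi\ \le\ f+\theta(1-f).
$$

*If $\theta\le1/2$, then every pure state $\psi$ satisfies*

$$
1-|\langle\phi|\psi\rangle|^2\ \le\ 19\,d_H^2(\phi,\psi).
$$

When $\ell\gg R\log n$, any fixed $\theta$ is reached with $m=O(\log(2R/\gamma\theta))$ Bell pairs per bond. By the median of means, $O(\epsilon^{-2}\log(J/\delta))$ snapshots then estimate $1-f$ for $J$ such targets at once, with confidence $1-\delta$ and error at most $\epsilon+\theta(1-f)$. Neither the depth nor the sample size depends on $n$, and the laboratory state $\rho$ is arbitrary.

### B. Learning general gapped ground states

Physical Hamiltonians are usually frustrated. Let each site hold a bounded number of qubits, and let $H=\sum_iH_i$ have bounded range, with $\|H_i\|\le1$. Fix $\gamma,a>0$ and put $\eta=e^{-L^a}$. We assume:

1. The spectrum lies in $[E_0,E_0+\eta]\cup[E_0+\gamma,\infty)$. Let $P$ project onto the first part.
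2. For each $O$ supported on a set of diameter at most $L^a$, some scalar $c$ satisfies $\|POP-cP\|\le\eta\|O\|$.

These conditions hold for weakly perturbed surface codes [11]. They do not require the phase to have an exactly solvable point.

**Theorem 3 (Stability in gapped phases).** *With $m=O(\log\log n)$ and $n$ large, every state $\phi$ in the range of $P$ and every pure state $\psi$ satisfy*

$$
1-|\langle\phi|\psi\rangle|^2\ \le\ 56\,d_H^2(\phi,\psi)+e^{-\Omega(\log^3n)} .
$$

Theorems 2 and 3 are proved in Appendix C.

### C. Sample complexity of maximum likelihood estimation

Consider an ansatz whose unnormalized amplitudes are polynomials of degree at most $k$ in $Q$ real parameters. We run MLE at finite precision. Set $s=\delta/(4\sqrt N)$, and let $\mathcal N$ be a maximal set of normalized ansatz states with pairwise trace distance at least $s$. Let $\hat\psi$ minimize $\mathcal L$ over $\mathcal N$.

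**Corollary 1 (Finite-sample bound).** *Let $\phi$ be as in Theorem 2 with $\theta\le1/2$, and suppose it is within trace distance $s$ of an ansatz state. With probability at least $1-\delta$,*

$$
1-|\langle\phi|\hat\psi\rangle|^2\ \le\ K\,\frac{Q\log(2kN/\delta)}{N}.
$$

*In the setting of Theorem 3, the same bound holds with an added $e^{-\Omega(\log^3n)}$.*

For qubits and bond dimension $\chi$, a matrix product state has $Q=O(n\chi^2)$ and a PEPS has $Q=O(n\chi^4)$, both with $k=n$. No injectivity or Hessian assumption is needed. If the ground space is known and has dimension $g$, then $Q=2g$ and $k=1$. The logical state is then learned at a cost independent of system size.

### D. Failure of single-qubit measurements

**Theorem 4 (Lower bounds).** *In each case below there are two orthogonal real ground states of a commuting-projector Hamiltonian, obtained from the distance-$d$ surface code and product ancillas by unitaries on disjoint blocks. Distinguishing them with probability $2/3$ requires at least $2^d/6$ copies.*

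*(a) Each copy is measured by any product of single-qubit POVMs, which may depend on the outcomes of earlier copies. The blocks have constant size and $d=\Theta(\sqrt n)$.*

*(b) Each copy is measured as in Sec. II, with one data qubit per site. The Hamiltonian has range $R=O(D^2)$ and $d=\Theta(\sqrt n/D^2)$.*

By part (a), the completeness of random-$XZ$ measurements proved in Ref. [4] can be exponentially ill-conditioned within the surface code phase. Adding $Y$ or Haar-random single-qubit bases does not help. By part (b), the scaling $m=\Theta(\log R)$ is optimal for our protocol at constant gap.

## IV. Discussion and outlook

For the states of Theorem 2, the size of the random gates is set by the range and gap of the Hamiltonian rather than by the size of the system. Local indistinguishability, which defeats tomography from marginals, is what makes this possible. Information that survives sparse loss is, by Theorem 1, visible to a shallow measurement.

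Three questions remain. Can the $\log\log n$ in Theorem 3 be replaced by a constant? Does Theorem 1 hold for brickwork circuits without ancillas? For which targets can the likelihood be optimized efficiently?

## Appendix A: Relation to previous works

1. *Tensor network tomography.* The problem and the likelihood approach are taken from Ref. [4]. Qin and Zhu [12] prove recovery bounds for PEPS using global measurements such as Haar-random bases. The new ingredient in Corollary 1 is the stability of a constant-depth measurement. The counting and likelihood arguments are standard.

2. *Shallow shadows.* References [6, 7] recover the guarantees of global Clifford measurements for all states, using blocks of order $\log n$ qubits. Reference [13] estimates stabilizer-state fidelities in constant depth, using all-to-all connectivity and feedforward. Theorem 2 needs only nearest-neighbor connectivity and covers nonstabilizer and non-Abelian targets.

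3. *Certification with single-qubit measurements.* Nonadaptive protocols certify almost all states [8, 14], but the exceptional set can contain the structured states considered here. Gupta, He and O'Donnell [15] certify every pure state with $O(n/\epsilon)$ copies, using adaptive bases that depend on the target. Suppression of cross terms underlies their nonadaptive lower bound, and a related obstruction is known for generalized GHZ states [16]. Theorem 4 realizes this mechanism inside a topological phase.

4. *Learning transitions.* Eckstein *et al.* [17] study when measuring all qubits of the surface code along a common axis gives a tomographically complete logical measurement. Our guarantees hold for general topological codes.

5. *Random tensor networks.* Measuring Bell pairs in local random bases is the construction of Ref. [18]. McGinley, Ho and Malz [19] prove that it generates long-range entanglement at constant bond dimension, using self-avoiding walks. We use the network to measure an arbitrary input state, and prove a comparison that has no additive error.

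6. *Borrowed techniques.* Replacing noisy observations by erasures one at a time is the idea of information percolation [20]. The spectral filters and approximate parent Hamiltonian in Appendix C.3 follow Ref. [21].

### A.1 Advantages and limitations

One dataset serves both fidelity estimation and full reconstruction, and Theorems 1 and 2 do not depend on the local dimension. However, our results concern samples and circuit depth only. Exact contraction costs time exponential in $L$, and Corollary 1 concerns a global minimizer. We assume ideal measurements, and the unoptimized constants require a large $D$.

## Appendix B: Comparison with site percolation

We first prove a scalar inequality and then apply it at one site after another. Write $x_\pm=\max(\pm x,0)$.

### B.1 Averages of log-concave variables

We use three standard facts about log-concave densities on $\mathbb R$ [22]. They are closed under convolution and under conditioning on an interval. Their distribution functions are log-concave. Such a density with standard deviation $\sigma$ is bounded by $1/\sigma$.

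**Lemma 1 (Averaging).** *Let $Y$ be log-concave or constant, and let $\bar Y$ be the mean of $D$ independent copies. Then*

$$
\mathbb E|\bar Y|\le(1-p)|\mathbb EY|+p\,\mathbb E|Y| .
$$

*Proof.* Replacing $Y$ by $-Y$ if necessary, assume $\mathbb EY\ge0$. Since $|y|=y+2y_-$, we must show $\mathbb E\bar Y_-\le p\,\mathbb EY_-$. This is trivial if $\mathbb EY_-=0$.

Otherwise, choose $b\in(0,\infty]$ with $\mathbb E[Y;Y\le b]=0$. Let $\sigma$ be the standard deviation of $Y$, and let $\Phi$ be the distribution function of a sum of $D-1$ copies. Then $\Phi$ is Lipschitz with constant $1/(\sigma\sqrt{D-1})$. By exchangeability,

$$
\mathbb E\bar Y_-=\mathbb E[-Y\Phi(-Y)]
\le\mathbb E\big[-Y(\Phi(-Y)-\Phi(0));\,Y\le b\big]
\le\frac{\mathbb E[Y^2;Y\le b]}{\sigma\sqrt{D-1}} .
$$

Let $Y'$ be $Y$ conditioned on $Y\le b$, an event of probability $q$. It is centered and log-concave, with some standard deviation $\sigma'$. The numerator above equals $q\sigma'^2$. The density bound gives $\mathbb E|Y'|\ge\sigma'/4$, so $\mathbb EY_-\ge q\sigma'/8$. It remains to show $\sigma'\le\sigma$.

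Let $G$ and $g$ be the distribution function and density of $Y$. The map $\tau(y)=G^{-1}(qG(y))$ sends the law of $Y$ to that of $Y'$, and $\tau(y)\le y$. Its derivative is $(g/G)(y)\big/(g/G)(\tau(y))$, which is at most $1$ because $g/G$ is nonincreasing. A contraction cannot increase the variance. ∎

### B.2 Propagation of erasure

For a set $Z$ of edges, form the Gaussian network on the graph with $Z$ deleted. Let $M_{C,Z}$ be its operator $|T\rangle\langle T|$, averaged over the tensors in a set $C$. This operator is positive, acts trivially on $C$, and has mean $1$. Moreover, $M=M_{\{r\},\emptyset}$.

**Proposition 1 (Erasure domination).** *There is a random pair $(C,Z)$, with $C$ distributed as in Sec. II, such that every operator $X$ satisfies*

$$
\mathbb E|\operatorname{Tr}XM|\ \le\ \mathbb E_{C,Z}\,\mathbb E|\operatorname{Tr}XM_{C,Z}|\ \le\ \mathbb E_C\|\operatorname{Tr}_CX\|_1 . \tag{3}
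$$

*Proof.* Start from $C=\{r\}$ and $Z=\emptyset$. While an untested site $v\notin C$ has an edge $e$ to $C$, choose such a pair by a fixed rule and test $v$. With probability $1-p$ add $v$ to $C$, and otherwise add $e$ to $Z$. An edge at an untested site has never been deleted, so each step is well defined. The final $C$ is the percolation cluster of $r$.

Let $X$ be Hermitian and put $W(C,Z)=\mathbb E|\operatorname{Tr}XM_{C,Z}|$. At a given step, condition on all tensors outside $C\cup\{v\}$. The other endpoint of $e$ has been averaged, which identifies the bra and ket indices on $e$. Hence

$$
\operatorname{Tr}XM_{C,Z}=\frac1D\sum_{j=1}^D\langle g_j|A|g_j\rangle ,
$$

where $A$ is a fixed Hermitian matrix and the $g_j$ are the independent Gaussian slices of $T_v$ along $e$. Adding $v$ to $C$ replaces this expression by its mean $\operatorname{Tr}A$. Deleting $e$ replaces it by $\langle g_1|A|g_1\rangle$.

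The last variable is a real linear combination of independent exponential variables, so it is log-concave or zero. Lemma 1 gives

$$
W(C,Z)\le(1-p)\,W(C\cup\{v\},Z)+p\,W(C,Z\cup\{e\}).
$$

Iterating proves the first inequality for Hermitian $X$. It extends to all $X$ through $|z|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{it}z)|\,dt$. The second inequality holds because $M_{C,Z}$ is a POVM on $V\setminus C$, and measurements contract the trace norm. ∎

### B.3 Proof of Theorem 1

Fix the tensors away from the root, and write $\langle T|\phi\rangle=\langle T_r|x\rangle$ and $\langle T|\psi\rangle=\langle T_r|y\rangle$. Then $\langle x|y\rangle=\langle\phi|M|\psi\rangle$ and $\mathbb E\|x\|^2=\mathbb E\|y\|^2=1$. Both vectors are nonzero almost surely, being nonzero polynomials in the tensors. The variables $z=\langle T_r|x\rangle/\|x\|$ and $z'=\langle T_r|y\rangle/\|y\|$ are standard complex Gaussians whose correlation has modulus $t=|\langle x|y\rangle|/(\|x\|\|y\|)$.

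Functions of $t$-correlated Gaussian vectors have correlation at most $t$ [23]. Since $(\mathbb E|z|)^2=\pi/4$, we get $\mathbb E|zz'|\le\pi/4+(1-\pi/4)t$. Averaging over the other tensors gives

$$
1-d_H^2(\phi,\psi)\le\frac\pi4+\Big(1-\frac\pi4\Big)\mathbb E|\langle\phi|M|\psi\rangle| .
$$

Apply (3) to $X=|\psi\rangle\langle\phi|$. By Uhlmann's theorem, $\|\operatorname{Tr}_CX\|_1=F(\phi_C,\psi_C)$, which proves (1).

For the remaining claims, linearity lets us take $\rho=|\psi\rangle\langle\psi|$. Wick's formula gives $\mathbb E|z'|^2(|z|^2-1)=t^2$ and $\mathbb E|z'|^2(|z|^2-1)^2=1+2t^2$. Therefore $\mathbb E_\rho\omega_\phi^2\le3$ and

$$
\mathbb E_\rho\,\omega_\phi=\mathbb E\,\frac{|\langle\phi|M|\psi\rangle|^2}{\langle\phi|M|\phi\rangle}. \tag{4}
$$

By Cauchy–Schwarz, this is at least $|\langle\phi|\psi\rangle|^2$.

For the upper bound, note that for real $\alpha$ and $\beta>0$,

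$$
\frac{\alpha^2}{\beta}=2\int_0^\infty\big[(\alpha-\lambda\beta)_++(-\alpha-\lambda\beta)_+\big]\,d\lambda .
$$

For Hermitian $X$, the first inequality in (3) also holds with positive parts in place of absolute values, since both variables have mean $\operatorname{Tr}X$. Write $|\psi\rangle\langle\phi|=X_1+iX_2$ with $X_j$ Hermitian. Apply that inequality to $\pm X_j-\lambda|\phi\rangle\langle\phi|$, sum, and integrate over $\lambda$. This bounds (4) by the average of the same expression with $M_{C,Z}$ in place of $M$.

The projector $\Pi_C$ fixes $\phi$ and commutes with $M_{C,Z}$. By Cauchy–Schwarz,

$$
\frac{|\langle\phi|M_{C,Z}|\psi\rangle|^2}{\langle\phi|M_{C,Z}|\phi\rangle}\le\langle\psi|\Pi_CM_{C,Z}\Pi_C|\psi\rangle .
$$

The Gaussian mean of the right side is $\langle\psi|\Pi_C|\psi\rangle$, which proves (2). ∎

## Appendix C: Stability of gapped ground states

By Theorem 1, it remains to show that a ground state is robustly determined by its marginal on $C$. In this appendix, all averages are over the percolation process.

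### C.1 Geometry of the lost sites

Call a nonempty $1$-connected set $\Gamma$ of closed sites an *island*. Let $B(\Gamma)$ be the set of sites within distance $|\Gamma|$ of it, and let $S$ be the union of all $B(\Gamma)$. Let $I_i$ be the indicator of $\operatorname{dist}(i,S)>R$, and put $\mu_i=\mathbb EI_i$.

**Lemma 2 (Sparse loss).** *If $pR^2$ is below a universal constant, then:*

1. *$\Pr(r\in S)\le Kp$, and $r\notin S$ implies $V\setminus C\subseteq S$.*
2. *$\mu_i\ge1/2$ and $\sum_j|\operatorname{Cov}(I_i,I_j)|\le KpR^4$ for all $i$.*
3. *$S$ is $\ell$-sparse except with probability $n2^{-\ell/(4R)}$.*

*Proof.* We use the standard bound that a site lies in at most $(8e)^s$ $1$-connected sets of size $s$.

(1) A union bound gives $\Pr(r\in S)\le\sum_{s\ge1}(2s+1)^2(8ep)^s\le Kp$. Suppose $r\notin S$ and $v\notin C$. If $v$ is closed, it lies in $S$. Otherwise, choose a minimal set $\Gamma$ of closed sites separating $v$ from $r$. Minimal vertex cuts of a rectangular grid are connected once diagonal steps are allowed [24], so $\Gamma$ is an island.

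Since $r\notin B(\Gamma)$, we have $|\Gamma|<L$. The bounding rectangle of $\Gamma$ thus has both sides shorter than $L$, and its complement is connected. The rectangle must therefore contain $v$ or $r$. It lies in $B(\Gamma)$, so $v\in S$.

(2) For $k\ge0$, define $I_i^{(k)}$ like $I_i$, using only islands of size at most $k$. Then $I_i^{(0)}=1$ and

$$
\Pr\big(I_i\ne I_i^{(k)}\big)\le\sum_{s>k}(2s+2R+1)^2(8ep)^s\le KpR^22^{-k}.
$$

In particular $\mu_i\ge1/2$. The variable $I_i^{(k)}$ depends only on sites within distance $R+2k$ of $i$. Hence $|\operatorname{Cov}(I_i,I_j)|\le KpR^22^{-k}$ whenever $k=0$ or $\operatorname{dist}(i,j)>2R+4k$. Summing over $j$ gives the claim.

(3) Each $B(\Gamma)$ has diameter at most $3|\Gamma|$. If $S$ is not $\ell$-sparse, there is a sequence of distinct maximal islands, of sizes $s_j$, such that consecutive sets $B(\Gamma_j)$ are within distance $R$ and $\sum_j(3s_j+R)>\ell$. These islands are disjoint, and their total size $s$ exceeds $\ell/(4R)$.

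Mark one site in each island. The first mark has $n$ possible positions, and mark $j+1$ has at most $(11Rs_js_{j+1})^2$ positions given mark $j$. There are at most $2^s$ lists of sizes and $(8e)^s$ choices of shapes. This gives at most $n(KR^2)^s$ sequences, each closed with probability $p^s$. Summing over $s>\ell/(4R)$, with $KpR^2\le1/4$, proves the bound. ∎

For any $H=\sum_ih_i$, with $0\le h_i\le1$ supported within distance $R$ of $i$, define

$$
H_S=\sum_i\frac{I_i}{\mu_i}h_i .
$$

This operator acts trivially on $S$ and has mean $H$. By Lemma 2 and $h_i^2\le h_i$, every vector $y$ satisfies

$$
\mathbb E\|(H_S-H)y\|^2=\sum_{i,j}\frac{\operatorname{Cov}(I_i,I_j)}{\mu_i\mu_j}\langle h_iy|h_jy\rangle\le KpR^4\langle y|H|y\rangle . \tag{5}
$$

### C.2 Proof of Theorem 2

We may assume that Lemma 2 applies, since otherwise $\theta\ge1$ for a suitable $K$ and the claim follows from (2). Call a configuration good if $r\notin S$ and $S$ is $\ell$-sparse.

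The range of $\Pi_C$ consists of the vectors $O\phi$ with $O$ supported on $V\setminus C$. In a good configuration this set lies in $S$, which has two consequences. First, $H_SO\phi=OH_S\phi=0$, so $\Pi_CH_S=0$. Second, local indistinguishability gives $\Pi_Cu=0$ for every ground state $u\perp\phi$.

Let $x\perp\phi$, and write $x=u+w$ with $u=Px$. Let $y=H^{-1}w$, with the inverse taken on the excited space. In a good configuration,

$$
\Pi_Cx=\Pi_CHy=\Pi_C(H-H_S)y .
$$

Since $\langle y|H|y\rangle\le\|w\|^2/\gamma$, Lemma 2 and (5) give

$$
\mathbb E\|\Pi_Cx\|^2\le\big(\Pr(\text{not good})+KpR^4/\gamma\big)\|x\|^2\le\theta\|x\|^2 .
$$

Together with $\Pi_C\phi=\phi$, this shows

$$
\mathbb E\,\Pi_C\le|\phi\rangle\langle\phi|+\theta\big(1-|\phi\rangle\langle\phi|\big).
$$

The first claim now follows from (2).

For the second, Uhlmann's theorem gives $F(\phi_C,\psi_C)\le\|\Pi_C\psi\|$. With $\epsilon=1-|\langle\phi|\psi\rangle|^2$ and $\theta\le1/2$, inequality (1) yields

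$$
d_H^2\ge\Big(1-\frac\pi4\Big)\Big(1-\sqrt{1-\epsilon/2}\Big)\ge\frac{\epsilon}{19}. \qquad∎
$$

### C.3 Proof of Theorem 3

Set $R=\lceil\log^3n\rceil$, and choose $D=O(\log^{28}n)$ so that $p\le\log^{-14}n$. We write $\approx$ for equality up to $e^{-\Omega(R)}$ in norm. This absorbs factors of $e^{O(\log^2n)}$. Implied constants may depend on the fixed parameters of $H$.

*Step 1: a spectral filter.* For $\|O\|\le1$, define

$$
O^+=\int f(t)\,e^{iHt}Oe^{-iHt}\,dt,\qquad f(t)=\frac{e^{-t^2/2R}}{2\pi}\int_{\gamma/2}^{3n}e^{-iEt}\,dE .
$$

Here $\|f\|_1=O(\log n)$. The transform $\hat f(E)=\int f(t)e^{iEt}dt$ is the indicator of $[\gamma/2,3n]$ smoothed by a Gaussian of variance $1/R$. Thus $\hat f\approx1$ on $[\gamma,2n]$ and $\hat f\approx0$ on $(-\infty,\gamma/4]$. Since $\|e^{-iHt}P-e^{-iE_0t}P\|\le\eta|t|$, we obtain

$$
O^+P\approx(1-P)OP,\qquad PO^+\approx0,\qquad\sum_iH_i^+=\hat f(0)H\approx0 . \tag{6}
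$$

The Lieb–Robinson bound [25] places $e^{iHt}Oe^{-iHt}$ within $\mathrm{poly}(n)\,e^{c_1|t|-c_2x}$ of an operator supported within distance $x$ of the support of $O$. Splitting the integral at a small multiple of $R$ shows that, up to $\approx$, the operator $O^+$ is supported within distance $R/3$ of that support.

*Step 2: sparse sets carry no logical information.* Let $O$ have support of diameter at most $L^a$, and let $B$, with $\|B\|\le1$, be supported at distance greater than $R$ from it. By (6) and $[B,O^+]\approx0$,

$$
PBOP\approx PB\,POP+PO^+BP\approx\langle\phi|O|\phi\rangle\,PBP . \tag{7}
$$

Call a configuration good if $r\notin S$ and every $R$-connected component of $S$ has at most $9k^2$ sites, where $k=\lceil\log_2n\rceil$. This has probability $1-o(1)$. Indeed, by Lemma 2, all components have diameter at most $\ell=8Rk$ except with probability $1/n$. Since $p(2\ell+1)^2\le1$, the probability that some ball of radius $\ell$ contains $k$ closed sites is at most $n/k!=o(1)$. Outside these events, each component has at most $\sum_\Gamma(3|\Gamma|)^2\le9k^2$ sites, where the sum runs over its maximal islands.

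In a good configuration, let $O$ be supported on $S$ with $\|O\|\le1$. Expand it in the $e^{O(\log^2n)}$ Pauli operators on one component $A$. By (7), $POP\approx PO'P$, where $O'=\operatorname{Tr}_A(\phi_AO)$ again has norm at most $1$. Repeating this for each component shows that $POP\approx cP$ for a scalar $c$.

*Step 3: an approximate parent Hamiltonian.* By Step 1, we can choose Hermitian operators

$$
g_i\approx H_i-H_i^+-(H_i^+)^\dagger-\langle\phi|H_i|\phi\rangle ,
$$

supported within distance $R$ of $i$, with $\|g_i\|\le J=O(\log n)$. By (6) and local indistinguishability, $g_iP\approx0$ and $\sum_ig_i\approx H-E_0$.

Put $h_i=|g_i|/J$ and $H'=\sum_ih_i$. Then $0\le h_i\le1$ and $h_iP\approx0$. Because $|g_i|\ge g_i$, the compression of $H'$ to the range of $1-P$ is at least $\gamma/(2J)$.

*Step 4: stability.* Choose the phase of $\psi$ so that $\psi=\alpha\phi+u+w$ with $\alpha\ge0$, where $w=(1-P)\psi$ and $u\perp\phi$ lies in the range of $P$. In a good configuration, use Uhlmann's theorem to choose a unitary $O$ on $V\setminus C$ such that $\phi'=O\phi$ satisfies $\langle\psi|\phi'\rangle=F(\phi_C,\psi_C)$. Otherwise put $\phi'=\phi$. Then

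$$
\Delta^2:=\mathbb E\|\psi-\phi'\|^2\le2\,\mathbb E[1-F(\phi_C,\psi_C)]+o(1)\,(1-\alpha^2). \tag{8}
$$

In every configuration, Steps 2 and 3 give $\langle u|\phi'\rangle\approx0$ and $H'_S\phi'\approx0$.

Let $y$, in the range of $1-P$, solve $(1-P)H'y=w$. Then $H'y\approx w$ and $\langle y|H'|y\rangle\le2J\|w\|^2/\gamma$. Since $pR^4J=o(1)$, inequality (5) gives $\mathbb E\|(H'_S-H')y\|^2\le\|w\|^2$ for large $n$. Using $\mathbb EH'_S=H'$, we find

$$
1-\alpha^2=\langle u+w|\psi\rangle\approx\mathbb E\,\langle u+H'_Sy\,|\,\psi-\phi'\rangle .
$$

Up to $e^{-\Omega(R)}$, the right side has modulus at most

$$
(\|u\|+\sqrt2\|w\|)\Delta\le\sqrt{3(1-\alpha^2)}\,\Delta .
$$

Hence $1-\alpha^2\le3\Delta^2+e^{-\Omega(R)}$. Inserting (8) and absorbing its last term gives

$$
1-\alpha^2\le12\,\mathbb E[1-F(\phi_C,\psi_C)]+e^{-\Omega(R)} .
$$

The theorem follows from (1), since $12/(1-\pi/4)<56$. ∎

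## Appendix D: Finite-sample MLE error

We prove Corollary 1 by bounding $|\mathcal N|$ and then taking a union bound.

View the projectors onto states in $\mathcal N$ as unit vectors in the real space of Hermitian matrices. Any two subtend an angle of at least $s$, so a random hyperplane through the origin separates them with probability at least $s/\pi$. Consequently, some $t=Q+\lceil2\pi s^{-1}\ln|\mathcal N|\rceil$ hyperplanes strictly separate all pairs.

The side on which an ansatz state lies is the sign of a polynomial of degree at most $2k$ in its parameters. By Warren's theorem [26], $t\ge Q$ such polynomials have at most $(8ekt/Q)^Q$ strict sign patterns. Thus $x=Q^{-1}\ln|\mathcal N|$ satisfies $x\le\ln[8ek(2+2\pi x/s)]$. It follows that $\ln|\mathcal N|\le KQ\ln(2k/s)$.

Choose $\psi'\in\mathcal N$ within trace distance $2s$ of $\phi$. The datasets generated by $\psi'$ and by $\phi$ differ in total variation by at most $2s\sqrt N=\delta/2$. Under $\psi'$, Markov's inequality for the square root of the likelihood ratio gives

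$$
\Pr[\mathcal L(\psi)\le\mathcal L(\psi')]\le\big(1-d_H^2(\psi,\psi')\big)^N .
$$

By a union bound over $\mathcal N$, we have $d_H^2(\hat\psi,\psi')\le\ln(2|\mathcal N|/\delta)/N$ with probability at least $1-\delta$ under $\phi$. Also, $d_H^2(\phi,\psi')\le1-|\langle\phi|\psi'\rangle|\le1/N$. The triangle inequality for $d_H$, followed by Theorem 2 or 3, completes the proof. ∎

## Appendix E: Proof of the lower bounds

### E.1 Dephasing of an encoded surface code

Take the planar surface code with qubits on edges and $d$ dangling edges on each of its left and right boundaries. Every left-to-right path has at least $d$ edges. The states $|\bar0\rangle$ and $|\bar1\rangle$ are uniform superpositions of edge sets with even degree at every vertex. These sets contain an even or odd number of left dangling edges, respectively.

Encode each qubit in a block by $|0\rangle\mapsto|A\rangle$ and $|1\rangle\mapsto|B\rangle$, with $A,B$ real and orthonormal. Let $\phi_\pm$ be the encodings of $(|\bar0\rangle\pm|\bar1\rangle)/\sqrt2$.

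**Lemma 3 (Logical dephasing).** *Suppose a measurement begins with a product of channels $\Lambda_e$ on the blocks, each satisfying $\|\Lambda_e(|A\rangle\langle B|)\|_1\le2^{-9}$. Then its outcome distributions on $\phi_\pm$ differ by at most $2^{1-d}$ in total variation.*

*Proof.* Absorb the encoding into $\Lambda_e$. It suffices to bound the trace norm of $(\bigotimes_e\Lambda_e)(|\bar0\rangle\langle\bar1|)$. Split each $\Lambda_e$ into its action on diagonal entries, which is a channel, and its action on off-diagonal entries, which has diamond norm at most $2^{-8}$.

Expand the product. A term vanishes unless its off-diagonal edges form the symmetric difference of an edge set from $|\bar0\rangle$ and one from $|\bar1\rangle$. Such a difference contains a left-to-right path.

Group the terms by the set $U$ of off-diagonal edges connected to the left boundary through off-diagonal edges. Only groups with $|U|\ge d$ contribute. Each group sums to a product map. It is off-diagonal on $U$, diagonal on the remaining left edges and the neighbors of $U$, and equal to $\Lambda_e$ elsewhere. Its diamond norm is therefore at most $2^{-8|U|}$.

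Exploring a set $U$ of size $s\ge d$ from the left boundary examines at most $d+6s\le7s$ edges, so there are at most $2^{7s}$ such sets. The total is at most $\sum_{s\ge d}2^{-s}=2^{1-d}$. ∎

### E.2 Proof of Theorem 4

If Lemma 3 applies to every allowed measurement, a copy-by-copy coupling bounds the total variation after $N$ copies by $N2^{1-d}$. Success probability $2/3$ requires this to be at least $1/3$, so $N\ge2^d/6$. It remains to choose $A$ and $B$.

(a) Refining a POVM only adds information, so consider rank-one qubit POVMs. These have the form $2|\mathbf n\rangle\langle\mathbf n|\,d\nu(\mathbf n)$, with $\nu$ a centered probability measure on the Bloch sphere. Let $|W\rangle=(|100\rangle+|010\rangle+|001\rangle)/\sqrt3$, and define

$$
\beta=\max_{\nu_1,\nu_2,\nu_3}\ 8\int|\langle\mathbf n_1\mathbf n_2\mathbf n_3|000\rangle|\,|\langle\mathbf n_1\mathbf n_2\mathbf n_3|W\rangle|\,d\nu_1d\nu_2d\nu_3 .
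$$

The maximum exists by weak compactness, and $\beta\le1$ by Cauchy–Schwarz.

If $\beta=1$, the two moduli agree on the product of the supports. Integrating out qubits shows that $|000\rangle$ and $|W\rangle$ have the same one- and two-point functions of $\mathbf n_i\cdot\boldsymbol\sigma$. The one-point functions give $n_i^z=n_i^z/3$, so all three directions are equatorial. The two-point functions then give $0=\frac23\mathbf n_i\cdot\mathbf n_j$ for $i\ne j$. A plane contains no three orthogonal unit vectors, so $\beta<1$.

Take $A=|000\rangle^{\otimes k}$ and $B=|W\rangle^{\otimes k}$, with a constant $k$ such that $\beta^k\le2^{-9}$. Lemma 3 then applies to every product measurement.

(b) Take square blocks of side $\Theta(D^2)$, each containing $k=\Theta(D^4)$ marked interior sites that are pairwise nonadjacent. Let $A$ be the all-zero state, and let $B$ have ones exactly on the marked sites.

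We may first create the Bell pairs at the marked sites and measure those sites, keeping the other halves of the pairs. This is a product of single-site channels, and the rest of the protocol acts on its output. At a marked site, the image of $|0\rangle\langle1|$ has trace norm

$$
D^{-4}(\mathbb E\|g\|)^2=1-\Theta(D^{-4}),
$$

where $g$ is a standard Gaussian vector in $\mathbb C^{D^4}$. Choosing the constant in $k$ large enough makes the product over a block at most $2^{-9}$. Lemma 3 applies with $R=O(D^2)$ and $d=\Theta(L/D^2)$. ∎
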